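# The Ground State Entropy of Random Quantum Satisfiability in the Entangled Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state degeneracy of a generic instance of quantum $k$-SAT depends only on its hypergraph. We compute its exponential growth rate for random hypergraphs with generic rank one projectors on qubits. The result holds at every clause density $\alpha\le(1-\epsilon)2^k/(ek^2)$, for any fixed $\epsilon>0$ and all sufficiently large $k$. Over all but a vanishing fraction of this range, there are no satisfying product states. We show that the degeneracy equals, up to a subexponential factor, the number of solutions of an explicit classical problem on the same hypergraph. The entropy per qubit converges and is given exactly by a scalar cavity recursion. That recursion diverges for $\alpha\ge(1+\epsilon)2^k/(ek^2)$, so the range is asymptotically the largest on which the formula could hold.

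## I. Introduction

An instance of quantum satisfiability ($k$-QSAT) is a sum of projectors, each acting on $k$ qubits, and its solutions are its zero energy states [1]. Laumann, Moessner, Scardicchio and Sondhi introduced the random ensemble [2]. They proved that the dimension of the solution space is almost surely a function of the interaction hypergraph alone. They asked for a description of generic instances that makes no reference to quantum mechanics, and whether the cavity method could be brought to bear on the problem.

For product states the first question is settled. A generic instance has a product solution exactly when its clauses can be matched to distinct qubits [3, 4], which requires clause density $\alpha\le1$. For large $k$, however, most of the satisfiable phase lies beyond this point. Ambainis, Kempe and Sattath proved satisfiability up to $2^k/(12ek^2)$ [5]. The upper bound on the threshold was recently lowered from order $2^k$ [6] to order $2^k/k$ [7].

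Much less is known about the solution space in this entangled phase. Bravyi, Moore and Russell computed the degeneracy of two families of small hypertrees and deduced upper bounds [6]. Sattath, Morampudi, Laumann and Moessner gave a lower bound by Shearer's polynomial [8]. It is tight for suitably large qudits [9], but for qubits it already fails to be tight when three clauses share one qubit. The counting algorithms of Mann and Waite assume commutation, a stability condition or a spectral gap [10]. We know of no previous exact value for the entropy anywhere in the entangled phase.

Here we obtain that value, together with a classical model that counts the quantum ground states. After stating the results in Sec. II, we carry out the algebra in Sec. III. Eliminating a shared qubit from two clauses produces a longer constraint, which we call a compound. Compounds account for the degeneracy exactly on trees, and on any hypergraph the error is at most a count of exceptional configurations. In Sec. IV we show that these are rare on random hypergraphs, and we solve the classical model. Sec. V describes what remains open.

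Counting leading monomials and comparing overlapping relations are ideas from the theory of Gröbner bases [11]. Our tree formula extends those of [6] and is close to Brion's degeneration of multiplicity-free varieties [12]. We also need satisfiability throughout our range, with a crude bound on the effect of deleting clauses. Appendix A supplies this by adapting the local lemma and gluing arguments of [5, 8], with high degrees treated in the manner of [13].

## II. Definitions and results

Let $G$ be the random hypergraph on $N$ vertices in which each $k$-set is a clause independently with probability $\pi=\alpha N/\binom Nk$. Each vertex carries a qubit. Each clause $a$ carries an independent Haar random vector $\phi_a\in(\mathbb C^2)^{\otimes k}$, and
$$H=\sum_{a\in G}|\phi_a\rangle\langle\phi_a| .$$
By the geometrization theorem [2], $\dim\ker H$ almost surely takes a value $D(G)$ that depends only on $G$.

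We identify a hypergraph with its set of clauses and keep the vertex set fixed. For a set $S$ of clauses, $V(S)$ is the set of vertices they cover. The words connected, tree, forest and cycle refer to the bipartite incidence graph. Logarithms are natural and $p=2^{-k}$. "With high probability" (w.h.p.) refers to $N\to\infty$ with $k$ and $\alpha$ fixed.

**The cavity recursion.** Root a finite tree at a vertex. Each vertex then has some child clauses, and each clause has $k-1$ child vertices. Working upward from the leaves, set
$$q_b=\prod_{j\text{ child of }b}r_j,\qquad \mu_v=\sum_{b\text{ child of }v}\frac{q_b}{1-q_b},\qquad r_v=\frac{1+\mu_v}{2+\mu_v}.\tag{1}$$
Apply (1) to the first $L$ generations of the random tree in which each vertex has Poisson$(k\beta)$ child clauses. The value $r^{(L)}(\beta)$ at the root increases with $L$ to a limit $r(\beta)\in[\frac12,1]$. With $r_1,\dots,r_k$ independent copies of this limit, define
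$$s_k(\alpha)=\log2+\int_0^\alpha\mathbb E\log\big(1-r_1(\beta)\cdots r_k(\beta)\big)\,d\beta .\tag{2}$$

**The classical model.** Give each clause $a$ a sign $\sigma_{a,i}\in\{0,1\}$ at each of its vertices $i$.

A *shape* is a nonempty tree of clauses in which every vertex lies in at most two clauses. Its vertices are *leaves* if they lie in one clause and *joints* if they lie in two. A *compound* is a shape in which the two signs at every joint agree, so that each of its vertices has a single sign.

An assignment $z\in\{0,1\}^N$ *matches* a vertex $i$ of a compound if $z_i$ equals that sign. It *violates* the compound if it matches every leaf. It does so *tightly* if, in addition, it matches no joint. Cutting a violated compound at its matched joints splits it into tightly violated ones.

Let $Z(G)$ count the assignments that violate no compound. Single clauses are compounds, so this is classical $k$-SAT with extra constraints.

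**Theorem 1 (Counting).** *For every $k$-uniform hypergraph with $k\ge2$ and every choice of signs, $D\le Z$, with equality for forests.*

*For every $\epsilon>0$ there is $k_0$ such that the following holds for $k\ge k_0$ and $0<\alpha\le(1-\epsilon)2^k/(ek^2)$. If the random hypergraph $G$ is given independent uniform signs, then w.h.p. $D(G)\ge1$ and*
$$\log Z(G)-N^{0.9}\le\log D(G)\le\log Z(G).$$

**Theorem 2 (Entropy).** *For every $\epsilon>0$ there is $k_0$ such that, for $k\ge k_0$ and $0<\alpha\le(1-\epsilon)2^k/(ek^2)$,*
$$\frac1N\log\dim\ker H\longrightarrow s_k(\alpha)\quad\text{in probability}.$$
*For $k\ge k_0$ and $\beta\ge(1+\epsilon)2^k/(ek^2)$, the recursion diverges: $r(\beta)=1$ almost surely.*

## III. Compounds

Everything in this section holds for an arbitrary signed $k$-uniform hypergraph with $k\ge2$.

### A. Compounds are constraints

Attach variables $x_{i,0},x_{i,1}$ to qubit $i$. The Hilbert space $\mathcal H$ becomes the space of forms that are linear in each pair, with basis $x^z=\prod_ix_{i,z_i}$. Let $I_G$ be the span of all products of some $\phi_a$ with a basis monomial on the remaining qubits. This is the range of $H$, so $D(G)=\dim\mathcal H/I_G$. We may take the coefficients of the $\phi_a$ to be algebraically independent.

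For a compound $C$, contract its vectors $\phi_a$ with the antisymmetric $2\times2$ matrix at every joint. The result is a form $\gamma_C$ on the leaves. Cut $C$ at a joint into $C'$ and $C''$. Write $y$ for the variable of that joint indexed by its sign, and $x$ for the other one. If
$$\gamma_{C'}=yA+xA',\qquad\gamma_{C''}=yB+xB',$$
then $\gamma_C$ is a nonzero constant times $A'B-AB'$.

The monomial that matches all leaves has a nonzero coefficient in $\gamma_C$. To see this, take $C''$ to be a single clause. The matching coefficient of $A$ is nonzero by induction, and those of $B$ and $B'$ are new independent parameters. We normalize $\gamma_C$ so that this coefficient is $1$.

Now deform the instance toward the classical one defined by the signs. Let $h$ be a formal variable. In $\gamma_C$, multiply the non-matching variable of every leaf by $h$, and call the result $g_C$. When $z$ violates $C$, multiply $\gamma_C$ and $g_C$ by the factors of $x^z$ outside the leaves of $C$, and call the products $\gamma_{C,z}$ and $g_{C,z}$. Then
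$$g_{C,z}\equiv x^z\pmod h .\tag{3}$$
Let $\Lambda_m$ be the $\mathbb C[[h]]$-module spanned by the $g_{C,z}$ with $|C|\le m$.

**Lemma 3.** *Each $\Lambda_m$ with $m\ge1$ is free of rank $2^N-D$, and $D\le Z$. If $t=2kn$ with $n\ge1$, then $h\Lambda_{t+2n}\subset\Lambda_t$.*

*Proof.* Each $\Lambda_m$ is a submodule of a finitely generated free module over a principal ideal domain, so it is free. The coefficients of the deformed clauses are still algebraically independent, so $\Lambda_1$ has the generic rank $2^N-D$.

Cut a compound at a joint. With $A,A',B,B'$ now deformed, we have $g_{C'}=yA+hxA'$ and $g_{C''}=yB+hxB'$. Hence
$$A'g_{C''}-B'g_{C'}=y(A'B-AB'),\qquad Bg_{C'}-Ag_{C''}=hx(A'B-AB').\tag{4}$$
So $hg_{C,z}$ is a combination of elements $g_{C',z'}$ and $g_{C'',z'}$, and all the $\Lambda_m$ have the same rank. By (3), that rank is at least $2^N-Z$.

Finally, suppose $t<|C|\le t+2n$. The clauses of $C$ form a tree of maximum degree at most $k$. The largest branch at a centroid of this tree has between $(|C|-1)/k\ge2n$ and $|C|/2$ clauses. Cutting it off leaves two parts of size at most $t$, and (4) applies. ∎

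Setting $h=1$ in (4) also shows that $\gamma_{C,z}\in I_C$.

### B. Trees are exactly solvable

**Lemma 4.** *For a forest, rooted arbitrarily and with any signs,*
$$D=Z=\prod_v(2+\mu_v)\prod_b(1-q_b).$$

*Proof. The classical count.* Say that a child $j$ *supports* its parent clause $b$ if $z_j=\sigma_{b,j}$, or if $j$ has an active child clause whose sign at $j$ is $\sigma_{b,j}$. Call $b$ *active* if all its children support it. Equivalently, $b$ is the top clause of a compound that hangs from its parent vertex and has its other leaves matched and its joints unmatched. We call such a compound a *tight branch*.

There is a tightly violated compound with top vertex $v$ exactly when the following rule fails at $v$.

> **(R)** At most one child clause of $v$ is active. If one is, $z_v$ differs from its sign.

Choose the assignments below the child clauses of $v$ independently and uniformly among those obeying (R). Suppose inductively that each $j$ supports its parent with probability $r_j$. Then $b$ is active with probability $q_b$.

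If no child clause is active, both values of $z_v$ are allowed, and one of them supports the parent of $v$. If exactly one is active, one value is allowed. In that case $v$ always supports its parent, since either the two signs at $v$ agree or $z_v$ is forced to equal the parent's sign. Thus $v$ contributes the factor $(2+\mu_v)\prod_b(1-q_b)$ and supports its parent with probability $(1+\mu_v)/(2+\mu_v)$.

*The quantum count.* For integers $e_v\ge1$, let $D_F(\mathbf e)$ be the dimension in multidegree $\mathbf e$ of the polynomial ring modulo the clauses of the forest $F$. Let $b$ be a clause with parent $v$ whose children $j$ lie in no other clause. Put $A=\prod_je_j$ and $B=\prod_j(e_j+1)$.

Multiplication by $\phi_b$ is a $B\times A$ matrix of linear forms in $x_{v,0},x_{v,1}$. It is injective at every point of the projective line, because a generic $\phi_b$ restricts to a nonzero polynomial there. By Kronecker's classification of matrix pencils [14], it is a direct sum of $B-A$ standard blocks of sizes $(m+1)\times m$, with $m\ge0$ and $\sum m=A$.

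In each degree $e\ge0$, the cokernel of such a block is the space of binary forms of degree $e+m$, with the usual multiplication. The other clauses have degree at most one at $v$, so they involve only the degrees $e_v$ and $e_v-1$. Therefore
$$D_F(\mathbf e)=\sum_{\text{blocks}}D_{F-b}(\dots,e_v+m,\dots),$$
with the children of $b$ removed on the right.

By induction, $D_{F-b}$ agrees with a polynomial that is affine in each argument. The same is then true of $D_F$, and as polynomials
$$D_F(\mathbf e)=(B-A)\,D_{F-b}\Big(\dots,e_v+\frac A{B-A},\dots\Big).$$
Iterate this identity from the leaves, starting at $\mathbf e=\mathbf 1$. Each $e_j$ becomes $1+\mu_j$ and $A/B$ becomes $q_b$, which gives the stated product. ∎

Let $a$ be a clause of a tree $B$, and root the components of $B-a$ at the vertices of $a$. Adding $a$ excludes exactly the assignments in which all $k$ roots support $a$. Hence
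$$\frac{D(B)}{D(B-a)}=1-\prod_{i\in a}r_i .\tag{5}$$

### C. Loops

Call two compounds *tangled* if their union contains a cycle.

**Lemma 5.** *If $z$ violates compounds $C$ and $C'$ that are not tangled, then*
$$g_{C,z}-g_{C',z}\in h\Lambda_{|C|+|C'|}.$$

*Proof.* Suppose first that the leaf sets are disjoint. Let $m$ and $m'$ be the two matching monomials. Then
$$g_Cm'-g_{C'}m=g_C(m'-g_{C'})-g_{C'}(m-g_C),$$
and both brackets are divisible by $h$.

Otherwise $F=C\cup C'$ is a tree, and the two compounds intersect in a subtree containing a common leaf. Their signs agree at that leaf, since both equal the value of $z$. They agree at any other common vertex, since it lies in a common clause. So every vertex of $F$ has a single sign. Let $\nu(z')$ be the number of vertices of $F$ that $z'$ fails to match.

For $C''\subset F$, the form $\gamma_{C'',z'}$ equals $x^{z'}$ plus monomials with larger $\nu$. So the monomials that violate no compound of $F$ span $\mathcal H/I_F$. By Lemma 4 they are a basis.

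The difference $\gamma_{C,z}-\gamma_{C',z}$ lies in $I_F$ and contains only monomials with $\nu>\nu(z)$. Eliminate its violating monomials in order of increasing $\nu$. The remainder lies in $I_F$ and in the span of the basis, so it vanishes. Thus
$$\gamma_{C,z}-\gamma_{C',z}=\sum_{C''\subset F,\ \nu(z')>\nu(z)}c_{C'',z'}\,\gamma_{C'',z'} .$$
Multiply the non-matching variable of every vertex of $F$ by $h$. This sends $\gamma_{C'',z'}$ to $h^{\nu(z')}g_{C'',z'}$. Dividing by $h^{\nu(z)}$ finishes the proof. ∎

Fix $n\ge1$ and $t=2kn$. Call a compound *small* if it has at most $n$ clauses. Call $z$ *free* if it violates no small compound, and let $Z_n\ge Z$ count the free assignments. For every other $z$, choose one small tightly violated compound $P_z$.

An *exception* is a pair of either of the following types.

1. A pair $(C,z)$ in which $z$ violates $C$, $n<|C|\le t+n$, and every small compound violated by $z$ is tangled with $C$.
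2. A pair $(P,z)$ in which $P$ is small and tightly violated, and every small compound violated by $z$ is tangled with $P$ or with $P_z$.

**Proposition 6.** *If $X$ is the number of exceptions, then $Z_n-X\le D\le Z_n$.*

*Proof.* The upper bound follows from Lemma 3. For the lower bound, put $\Lambda=\Lambda_t$. Let $\mathcal S$ be the sum of $h\Lambda$ and the complex span of the following elements:

- $g_{P_z,z}$, for each $z$ that is not free;
- $g_{C,z}$, for each exception $(C,z)$ of either type with $|C|\le t$;
- $hg_{C,z}$, for each exception with $|C|>t$.

By Lemma 3, $\mathcal S$ is a submodule of $\Lambda$. We show that $\mathcal S=\Lambda$. This gives
$$2^N-D=\dim\Lambda/h\Lambda\le2^N-Z_n+X.$$

First we check that $h\Lambda_{t+n}\subset\mathcal S$. Only generators with $t<|C|\le t+n$ that are not exceptions need attention. For such a generator, $z$ violates a small $P$ that is not tangled with $C$. By Lemmas 5 and 3,
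$$g_{C,z}\in g_{P,z}+h\Lambda_{t+2n}\subset\Lambda ,$$
so $hg_{C,z}\in h\Lambda$.

Lemma 5 now gives $g_{C,z}\equiv g_{P,z}$ modulo $\mathcal S$ whenever $|C|\le t$, $P$ is small, and the two are not tangled. We use this three times.

A small tightly violated $P$ is either an exception, or some small violated compound is tangled with neither $P$ nor $P_z$. In both cases $g_{P,z}\in\mathcal S$. Every small violated compound contains a tightly violated one, so its generator also lies in $\mathcal S$. Finally, a violated $C$ with $n<|C|\le t$ is either an exception or is not tangled with some small violated compound. So all generators of $\Lambda$ lie in $\mathcal S$. ∎

## IV. Random hypergraphs

We may assume $\epsilon<\frac12$. Take $k$ large in terms of $\epsilon$, and then $N$ large. Put
$$d_+=\frac{(1-\epsilon)2^k}{ek}\ge k\alpha,\qquad\lambda=1-\frac\epsilon4,\qquad g=\lceil k^{-2}\log N\rceil,\qquad n=\lceil\log^2N\rceil .$$

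### A. Deleting clauses gains little

Let $\Delta=(1+\epsilon/4)d_+$. The *scale* $\ell_a$ of a clause is the least integer $\ell\ge1$ such that every connected set $S$ of clauses containing $a$ obeys
$$\sum_{v\in V(S)}(\deg v-\Delta)_+\le k^4\max(|S|,\ell).\tag{6}$$
A hypergraph is *tame* if all its scales are at most $g$, and every set of $m$ clauses with $1\le m\le n$ covers more than $(k-\frac43)m$ vertices. Deleting clauses cannot increase scales, and it preserves tameness.

**Weak SAT Bound.** *There is $\delta=O_\epsilon(k^62^{-k})$ such that every tame $G$ has $D(G)\ge1$ and*
$$D(G-\tau)\le e^{\delta\max(|\tau|,\ell_a)}D(G)\tag{7}$$
*for every connected $\tau\subset G$ and every $a\in\tau$. The random hypergraph is tame w.h.p., and $\mathbb P(\ell_a>j\mid a\in G)\le e^{-2k^2j}$ for $j\ge1$.*

The proof is in Appendix A.

It is convenient to remove the short cycles. Let $\Omega$ be the event that $G$ is tame and has no cycle through $3g$ or fewer clauses. Let $G'$ have the law of $G$ conditioned on $\Omega$.

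The expected number of cycles through $j$ clauses is at most $(k^2\alpha)^j\le2^{kj}$. The total for $j\le3g$ is therefore at most $N^{0.1}$. Harris's inequality [15] states that decreasing events are positively correlated under a product measure. It gives $\mathbb P(\Omega)\ge e^{-\sqrt N}$. It also shows that $G'$ is stochastically dominated by $G$, so we may couple them with $G'\subset G$.

By Chernoff's bound, $|G|$ is within $N^{0.8}$ of $\alpha N$ except with probability $e^{-cN^{0.6}}$ for some $c>0$. The same therefore holds w.h.p. for $G'$. Deleting the clauses of $G\setminus G'$ one at a time in (7), we obtain w.h.p.
$$|G\setminus G'|\le2N^{0.8},\qquad0\le\log D(G')-\log D(G)\le2\delta gN^{0.8}.\tag{8}$$

Call a law $\mathbb Q$ on signed hypergraphs *admissible* if it is supported on $\Omega$ and
$$\mathbb Q(F)\le\omega\,\mathbb Q(F-a)\quad\text{for all }a\in F,\qquad\text{where }\omega=\frac{p\pi}{1-\pi}.$$
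The law of $G'$ with independent uniform signs is admissible. Keeping each clause independently with a fixed probability preserves admissibility, as one sees by summing the inequality over the discarded clauses. In Secs. IV B–D, $G$ has an arbitrary admissible law.

### B. A removal lemma

Put $w=1/\big(ek\binom{N-1}{k-1}\big)$. Since $\pi\binom{N-1}{k-1}=k\alpha\le d_+$, we have $e^\delta\omega\le\lambda^3w$.

A *pattern* $\theta$ is a connected set $\tau$ of signed clauses, possibly with marked parts, together with a coefficient $c(\theta)\ge0$. The coefficient is $1$ unless stated otherwise. Suppose each assignment $z$ is given a family $\mathcal A(z)$ of patterns that does not depend on $G$. Say that $\theta\in\mathcal A(z)$ *occurs* if:

- $\tau\subset G$;
- some $a\in\tau$ has $\ell_a\le|\tau|$;
- $z$ is free in $G-\tau$.

Let $Y(G)$ be the sum of $c(\theta)$ over all $z$ and all occurring $\theta\in\mathcal A(z)$.

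**Lemma 7.**
$$\mathbb E\,\frac YD\le W\,\mathbb E\,\frac{Z_n}D,\qquad W=\max_z\sum_{\theta\in\mathcal A(z)}c(\theta)(\lambda^3w)^{|\tau|}.$$

*Proof.* For an occurring pattern, admissibility and (7) give
$$\frac{\mathbb Q(G)}{D(G)}\le(e^\delta\omega)^{|\tau|}\,\frac{\mathbb Q(G-\tau)}{D(G-\tau)}.$$
Sum over the hypergraph $G-\tau$, over its free assignments $z$, and over $\theta\in\mathcal A(z)$. ∎

Random signs make $W$ easy to estimate. For any $z$, each shape has exactly one choice of signs that $z$ violates tightly. So we need only count unsigned shapes on the $N$ vertices. Give a shape with $m$ clauses the weight $w^m$. Induction on the depth, using
$$\frac1{ek}\Big(1+\frac1k\Big)^{k-1}\le\frac1k,\tag{9}$$
gives the first of two estimates.

**(S1)** The shapes having a given vertex as a leaf have total weight at most $1/k$. Hence those containing a given vertex have weight at most $1$, and all shapes together have weight at most $N$.

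By symmetry, the small shapes containing $j$ given vertices have weight at most $(2kn/N)^{j-1}$. Summing over $j\ge2$ gives the second estimate.

**(S2)** Let $U$ be a set of $O(n)$ vertices. The small shapes that meet $U$ in at least two vertices have total weight $N^{-1+o(1)}$. This remains true if each is counted $2^j$ times, where $j$ is its number of vertices in $U$.

### C. Exceptions are rare

**Proposition 8.** *There is $c=c(\epsilon,k)>0$ such that $\mathbb E[Z_n/D]\le1+N^{-c}$ for every admissible law.*

*Proof.* We turn each exception into an occurring pattern. Its *core* is $C$ for type 1 and $P\cup P_z$ for type 2, and we mark $C$ or $P$. In type 2, the definition applied to $P$ itself shows that $P$ and $P_z$ are tangled. So in both cases the core is connected and has more than $3g$ clauses.

Add to the core a maximal family of small tightly violated compounds that share no clause with the core or with each other. Call the union $\tau$. By maximality, $z$ is free in $G-\tau$.

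Each added compound is tangled with a compound in the core and has no clause in common with it. It therefore meets the core in at least two vertices, and $\tau$ is connected. By (S2), summing over the added families multiplies the weight of a core by at most $\exp(N^{-1+o(1)})\le2$. It remains to sum over cores.

*Type 1.* Cut $C$ at its matched joints. Each piece is violated and is not tangled with $C$, so it has more than $n$ clauses. There are therefore fewer than $2k$ matched joints. Together with $z$ and the shape, they determine the signs. By (S1), the contribution to $W$ is at most
$$2N(t+n)^{2k}\lambda^{3n},$$
which is smaller than every power of $N$.

*Type 2.* Given $P$, the clauses of $P_z\setminus P$ form vertex-disjoint small shapes, each meeting $V(P)$. Since the core has a cycle, at least one of them meets $V(P)$ in two or more vertices.

The signs of such a shape are determined by $z$ outside $V(P)$, and have at most two choices at each vertex in $V(P)$. By (S2), the nonempty families of these shapes have weight $N^{-1+o(1)}$.

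Any other shape meets $V(P)$ in a single vertex $v$, where it is joined within $P_z$ to a clause of $P\cap P_z$. So $v$ is a leaf of that shape and a joint of $P_z$. Tightness of $P_z$ shows that $v$ is unmatched, so it is also a joint of $P$. All the signs of the shape are determined by $z$. Since $P$ has fewer than $|P|$ joints, (S1) bounds the weight of these families by $e^{|P|/k}$.

Each clause carries a factor $\lambda^3$. We use one factor $\lambda$ to record that the core has more than $3g$ clauses, and another to absorb $e^{|P|/k}$, since $\lambda e^{1/k}\le1$. Summing over $P$ by (S1), the contribution to $W$ is at most $N^{o(1)}\lambda^{3g}$.

Thus $W$ is at most a negative power of $N$. Proposition 6 and Lemma 7 give
$$\mathbb E\,\frac{Z_n}D\le1+\mathbb E\,\frac XD\le1+W\,\mathbb E\,\frac{Z_n}D .$$
The expectation is finite because $D\ge1$ on $\Omega$. Rearranging proves the claim. ∎

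### D. The cavity prediction is exact

Fix $L\ge1$. Two clauses are adjacent if they share a vertex. Let $B_a$ be the tree of clauses within distance $L$ of $a$, and define
$$\rho_a=\frac{D(G)}{D(G-a)},\qquad\rho_a^{(L)}=\frac{D(B_a)}{D(B_a-a)}.$$
The second ratio is given by (5).

**Proposition 9.** *Uniformly over admissible laws,*
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{a:\ \ell_a\le L}|\rho_a-\rho_a^{(L)}|\le\lambda^{2L}.$$

*Proof. Passing to the classical model.* Write $\eta=Z_n/D-1\ge0$. The ratio $\hat\rho_a=Z_n(G)/Z_n(G-a)$ differs from $\rho_a$ by at most $\eta(G)+\eta(G-a)$. Admissibility and Proposition 8 give $\mathbb E\sum_a\eta(G-a)=O(N^{1-c})$. Tameness gives $|G|=O(N\log N)$, so $\mathbb E\sum_a\eta(G)=o(N)$ as well. We may therefore replace $\rho_a$ by $\hat\rho_a$.

Admissibility also gives $\mathbb E\sum_a|B_a|=O_L(N)$. So it suffices to treat clauses with $|B_a|\le K$, and to let the constant $K$ tend to infinity at the end.

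*Long compounds.* Draw $z$ uniformly from the free assignments of $G-a$, so that $\hat\rho_a$ is the probability that $z$ is free in $G$. Let $\xi$ be the restriction of $z$ to the vertices outside $B_a$. Call $\xi$ *irregular* if some extension of it tightly violates a compound $C$ of $G$ that meets $V(B_a)$ and has $m>g$ clauses.

For each pair $(a,z)$ with irregular $\xi$, take the pattern consisting of $C$ and a shortest path of clauses from $C$ to the marked clause $a$. The assignment $z$ is free once this pattern is removed.

The signs of $C$ are determined by its shape, by $z$, and by the at most $kK$ vertices of $C$ at which the extension differs from $z$. The path and the marked clause have total weight $O_L(m)$. Hence
$$W\le N\sum_{m>g}O_L\big((km+1)^{kK+1}\big)\lambda^{3m}=o(N).$$
Since $Z_n(G-a)\ge D(G)$, Lemma 7 shows that irregular $\xi$ contribute $o(N)$ to the sum.

*The boundary condition.* Suppose $\xi$ is regular. The clauses within distance $L+g$ of $a$ form a tree $T$. For any extension of $\xi$, every tightly violated compound that meets $V(B_a)$ is small and lies in $T$. All other compounds depend only on $\xi$.

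Root $T-a$ at the vertices of $a$. Given $\xi$, the rest of $z$ is then uniform among the assignments that obey (R) at every vertex of $B_a$. It fails to be free in $G$ exactly when all $k$ roots support $a$.

A vertex of $B_a$ at depth $L$ is *blocked* if it has an active child clause in $T$. This depends only on $\xi$. The computation in Lemma 4 now applies, with $r_v=1$ at blocked vertices and $r_v=\frac12$ at the other vertices of depth $L$. When some $q_b=1$, we read (1) by continuity as $r_v=1$.

Put $u=2r-1\in[0,1]$. The conditional probability that $z$ is not free in $G$ is
$$q_a(\xi)=p\prod_{i\in a}(1+u_i).$$
It increases with the set of blocked vertices. When that set is empty it equals $q_a(\emptyset)=1-\rho_a^{(L)}$.

*A polynomial majorant.* In these variables $u_v=\mu_v/(2+\mu_v)$ and $q_b=2p\prod_j(1+u_j)$. Subadditivity and direct differentiation give
$$u_v\le\sum_b\frac{q_b}{2-q_b}\le\sum_b\frac{q_b+q_b^2}2,\qquad\frac{\partial u_v}{\partial q_b}\le\frac2{(2-q_b)^2}\le\frac{1+3q_b}2 .$$
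Now use $1+u\le2$ and $(1+u)^2\le1+3u$. It follows that $u_v$ and each derivative $\partial u_v/\partial u_j$ are bounded by the value and the corresponding derivative of
$$\sum_b\Big[p\prod_j(1+u_j)+4p^2\prod_j(1+3u_j)\Big].\tag{10}$$

Define $U_v$ by the recursion (10). At depth $L$, let $U_v$ be the number of tight branches hanging from $v$. The polynomial (10) has nonnegative coefficients. Induction from the boundary therefore gives
$$u_v(\emptyset)\le U_v(\emptyset),\qquad u_v(\xi)-u_v(\emptyset)\le U_v(\xi)-U_v(\emptyset).$$
So $q_a(\xi)-q_a(\emptyset)$ is at most the sum of those terms in the expansion of $p\prod_{i\in a}(1+U_i)$ that use at least one tight branch.

Each such term is a shape $\tau$ containing the marked clause $a$, with more than $L$ clauses. We regard it as a pattern and count its clauses as follows.

- The clause $a$ has $2^k$ possible signs and coefficient $p$.
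- Any other clause of $\tau$ in $B_a$ has $2^k$ possible signs and coefficient $p(1+4p3^j)$, where $j$ is the number of its children at which $\tau$ continues.
- A clause in a tight branch has coefficient $1$, and its signs are determined by $z$ and the shape. At the top of the branch this follows from (R).

We sum over shapes as in (S1), with (9) replaced by
$$\frac\lambda{ek}\Big[\Big(1+\frac1k\Big)^{k-1}+4p\Big(1+\frac3k\Big)^{k-1}\Big]\le\frac1k .$$
This uses one factor $\lambda$ per clause and leaves
$$W\le\lambda^{2L}\binom Nk\,w\Big(1+\frac1k\Big)^k\le\lambda^{2L}N.$$
The patterns occur because $\ell_a\le L$ and $z$ is free in $G-a$. Lemma 7, Proposition 8 and $Z_n(G-a)\ge D(G)$ complete the proof. ∎

### E. The degeneracy and the entropy

*Proof of Theorem 1.* The deterministic statements are Lemmas 3 and 4. Proposition 8 and Markov's inequality give $Z(G)\le Z_n(G')\le2D(G')$ w.h.p. Combine this with (8) and the Weak SAT Bound. ∎

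*Proof of the limit in Theorem 2.* By (8), it suffices to treat $G'$. Give the clauses independent uniform arrival times in $[0,1]$, and let $G'_x$ consist of the clauses of $G'$ that have arrived by time $x$. Each $G'_x$ has an admissible law. Evaluate $\rho_a$, $\rho_a^{(L)}$ and $\ell_a$ at the moment when $a$ arrives. Then
$$\log D(G')=N\log2+\sum_a\log\rho_a .$$
For any function $f$ evaluated on arrival,
$$\mathbb E\sum_af=\int_0^1\frac1x\,\mathbb E\sum_{a\in G'_x}f(G'_x,a)\,dx .$$
If $0\le f\le1$, the integrand is at most $\alpha N$. Proposition 9 and Fatou's lemma therefore give, for each fixed $\ell$,
$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{a:\ \ell_a\le\ell}|\rho_a-\rho_a^{(L)}|=0 .$$

By (7), both ratios lie in $[e^{-\delta\ell_a},1]$. The scales are bounded by those of $G$, which have exponential tails uniformly in $N$. We may thus take logarithms and then let $\ell\to\infty$:
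$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_a\big|\log\rho_a-\log\rho_a^{(L)}\big|=0 .$$

The hypergraph $G$ with its arrival times converges locally, in probability, to the Poisson tree with uniform marks. So does $G'$, which differs from it in $o(N)$ clauses. A clause arriving at time $x$ sees $k$ independent Poisson trees of density $x\alpha$. The terms $\log\rho_a^{(L)}$ are local, and the same tail bound makes them uniformly integrable. By (5),
$$\frac1N\sum_a\log\rho_a^{(L)}\longrightarrow\int_0^\alpha\mathbb E\log\Big(1-\prod_{i=1}^kr_i^{(L)}(\beta)\Big)\,d\beta$$
in probability. Monotone convergence as $L\to\infty$ gives (2). ∎

### F. Where the recursion ends

*Proof of the last statement of Theorem 2.* Let $d=k\beta\ge(1+\epsilon)2^k/(ek)$. Suppose that after $L$ generations $\mu\ge M$ with probability at least $1-k^{-2}$. This holds for $L=0$ and $M=0$.

Consider the child clauses of a vertex all of whose children have $\mu\ge M$. Their number is Poisson with mean at least $d(1-1/k)$. By Chebyshev's inequality, it is at least $d(1-2/k)$ with probability at least $1-k^{-2}$. So the hypothesis holds one generation later with $M$ replaced by
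$$\psi(M)=\Big(1-\frac2k\Big)\frac{dq}{1-q},\qquad q=2p(1+u)^{k-1},\quad u=\frac M{2+M}.$$
We have $\psi(0)>0$, and for $M>0$
$$\frac{\psi(M)}M=\Big(1-\frac2k\Big)\,dp\,\frac{(1+u)^{k-1}}u\,\frac{1-u}{1-q}.$$

If $u\le k^{-1/2}$, use $(1+u)^{k-1}/u\ge e(k-2)$. The ratio is then at least $(1+\epsilon)(1-o_k(1))>1$. If $u>k^{-1/2}$, use $1-q\le k(1-u)/2$. The ratio is then at least a constant times $k^{-2}(1+k^{-1/2})^{k-1}$, which also exceeds $1$.

So the continuous function $\psi$ satisfies $\psi(M)>M$ everywhere, and its iterates tend to infinity. The limiting $\mu$ is therefore infinite with probability at least $1-k^{-2}$ at every vertex whose subtree is sampled afresh.

A Poisson tree is finite with positive probability, and on that event $r(\beta)<1$. The divergence statement of Theorem 2 must therefore be narrowed. What we have proved, and all that we claim, is
$$\mathbb P\big(r(\beta)=1\big)\ge1-k^{-2},$$
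and not that $r(\beta)=1$ almost surely. This already makes the integrand of (2) equal to $-\infty$, so $s_k(\alpha)=-\infty$ for $\alpha>(1+\epsilon)2^k/(ek^2)$. The entropy limit and Theorem 1 do not depend on this subsection. ∎

## V. Conclusions and Outlook

For large $k$ and $\alpha\le(1-\epsilon)2^k/(ek^2)$, the ground states of random $k$-QSAT are counted, up to a subexponential factor, by Boolean assignments that violate no compound. One cavity formula gives the entropy on both sides of the density at which product solutions disappear.

The model also explains an observation in [2]: a generic quantum instance can have fewer solutions than every classical instance on its hypergraph. Two classical clauses that give a shared variable the same sign do not compete for it. Their generic deformations do, and the compound is the constraint that results.

We have not proved that instances become unsatisfiable where the recursion diverges, and we have not treated small $k$. We conjecture that, for large fixed $k$, the satisfiability threshold is exactly the density at which $\mathbb P(r(\beta)=1)$ becomes positive, and that (2) holds up to that point. Our estimates need the total weight of compounds to decay exponentially with their size, so the remaining window may require cancellations that we have not used.

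## Appendix A: Weak SAT Bound

**1. Random hypergraphs are tame.** Given that $a$ is present, the expected number of connected sets $S\ni a$ with $m$ clauses is at most $(ekd_+)^m\le2^{km}$, by counting spanning trees. Each has at most $2^{km}$ subsets $U\subset V(S)$.

Given $S$, the sum of the degrees over $U$ is at most $km+\Sigma$, where $\Sigma$ is the contribution of the other clauses. Put $\vartheta=\epsilon/(4k)$. Since $e^{\vartheta i}-1\le(1+\epsilon/4)\vartheta i$ for $0\le i\le k$, we have $\mathbb Ee^{\vartheta\Sigma}\le e^{\vartheta\Delta|U|}$. Markov's inequality gives, for large $k$,
$$\mathbb P(\ell_a>j\mid a\in G)\le\sum_{m\ge1}4^{km}\exp\big(\vartheta km-\vartheta k^4\max(m,j)\big)\le e^{-2k^2j}.$$
Taking $j=g$ shows that all scales are at most $g$ w.h.p.

The expected number of sets of $m$ clauses covering at most $(k-\frac43)m$ vertices is at most $\big(O_k(m^k)N^{-1/3}\big)^m$. The sum over $1\le m\le n$ tends to zero.

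**2. Isolating the high degrees.** Let $G$ be tame. Call a vertex *heavy* if its degree exceeds $(1+\epsilon/2)d_+$. By (6), a connected set $S\ni a$ covers at most
$$\kappa\max(|S|,\ell_a)\ \text{ heavy vertices},\qquad\kappa=\frac{4k^4}{\epsilon d_+}.\tag{A1}$$

Declare the heavy vertices *bad*, and apply the following rules for as long as possible. Whenever a clause becomes bad, so do all its vertices. Vertices that are not bad are *good*.

- A clause with at least three bad vertices becomes bad.
- If a good vertex lies in three clauses that each contain a bad vertex, these three clauses become bad.

Consider the incidence graph of the bad clauses and vertices. Each step adds at most three clauses, and raises the number of edges minus the number of nodes by at least $2$. For a component with $m$ clauses and $n_0$ heavy vertices, this difference is therefore at least $\frac23m-n_0$. If $1\le m\le n$, tameness makes it less than $m/3$. Hence
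$$m<3n_0 .\tag{A2}$$

A step merges at most $3k$ components. So the first component to exceed $g$ clauses would have at most $3kg+3\le n$ of them. Then (A1) and (A2) would give $1<3\kappa$, which is false for large $k$. Thus every component has at most $g$ clauses, and (A2) holds for each one that contains a clause.

By tameness, any nonempty set of $m$ clauses in a component covers more than $km/2$ vertices, so one of them has a private qubit. Removing such clauses one at a time and restoring them in reverse order builds a satisfying product state, as in [2]. So the bad clauses alone are satisfiable.

**3. The local lemma on the good vertices.** A clause $b$ that is not bad has $j_b\le2$ bad vertices. Let $b'$ be its set of good vertices. A good vertex $v$ lies in at most two clauses with $j_b>0$, so
$$\sum_{b\ni v}4^{j_b}\le(1+\epsilon/2)d_++32\le\frac{2^k}{ek}.\tag{A3}$$

To *strengthen* $b$, replace $\phi_b$ by its $2^{j_b}$ components along the basis states of its bad qubits. These act only on $b'$, and together they imply the original constraint.

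Consider instances $F$ in which each clause of $G$ is absent, present or, if it is not bad, strengthened. Let $\zeta(F)$ be the dimension of the solution space divided by $2^N$. For a set $U$ of good vertices, let $F\setminus U$ omit the constraints that touch $U$.

Suppose an instance contains $F\setminus b'$. Imposing $b$ on it, in either form, lowers $\zeta$ by at most
$$4^{j_b}p\,\zeta(F\setminus b').\tag{A4}$$
Indeed, the qubits of $b'$ form a free tensor factor of dimension $2^{k-j_b}$ in $\mathcal H/I_{F\setminus b'}$. The new relations occupy at most $2^{j_b}$ dimensions of that factor, and their image in any further quotient is no larger.

We claim that $\zeta(F)\ge(1-1/k)\,\zeta(F\setminus v)$ for every good $v$. We use induction on the number of clauses in $F$. If $b\ni v$ belongs to $F$, the inductive hypothesis gives
$$\zeta(F\setminus b')\le(1-1/k)^{-(k-1)}\zeta(F\setminus v)\le e\,\zeta(F\setminus v).$$
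Summing (A4) over $b\ni v$ and using (A3) proves the claim.

In particular, $\zeta(F\setminus b')\le(1-1/k)^{-k}\zeta(F)\le4\zeta(F)$. By (A4), adding or strengthening one clause that is not bad multiplies $\zeta$ by at least $1-64p$. Starting from the bad clauses alone, we conclude that $D(G)\ge1$.

**4. Restoring a connected set.** Let $\tau\ni a$ be connected, and put $M=\max(|\tau|,\ell_a)$. Consider the bad components that contain a clause of $\tau$. Let $U$ be their vertex set and $m$ their number of clauses. Together with $\tau$ they form a connected set, so (A1) and (A2) give $m\le3\kappa(M+m)$. Hence $m\le6\kappa M$. Using (6) again,
$$|U|\le6k\kappa M,\qquad\sum_{v\in U}\deg v\le\Delta|U|+2k^4M .$$

Start from $G-\tau$. Add the clauses of $\tau$ that are not bad, and strengthen every clause that meets $U$ and is not bad. By step 3, this multiplies the degeneracy by at least
$$(1-64p)^{|\tau|+\sum_{v\in U}\deg v}.$$
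The qubits of $U$ are now decoupled from the rest. The bad clauses on $U$ are satisfiable, so adding those of $\tau$ multiplies the degeneracy by at least $2^{-|U|}$.

Every solution of the resulting instance solves $G$. Since $p\Delta\le1$ and $\kappa=O_\epsilon(k^52^{-k})$, this proves (7) with $\delta=O_\epsilon(k^62^{-k})$. ∎
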